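# Suppressing Outliers without Randomness in Differential Privacy: How a Factor of Three Separates Finite from Infinite Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting the records whose average distance to the database exceeds a threshold is known to have infinite sensitivity, which rules it out as general preprocessing in differential privacy (DP). We ask whether a margin repairs this. An algorithm must keep every record with average distance at most $a$ and delete every record with average distance at least $b$, but it may treat the other records as it likes.

With randomness, any margin suffices. Without randomness, we show that the critical value of $b/a$ is exactly $3$. For $b>3a$, we construct an algorithm with sensitivity at most $18b/(b-3a)^2$ in every metric space of diameter at most $1$. For $b<3a$, we prove that on vectors with the maximum distance, every deterministic algorithm has sensitivity $\Omega(\sqrt{\log n})$ on databases of at most $n$ records. Each such algorithm therefore destroys the privacy of some DP mechanism.

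## 1 Introduction

Differential privacy [8] calibrates noise to the worst record that could appear in a database, so it is natural to delete outliers first. However, whether a record is an outlier depends on the other records. One individual may thus decide the fate of many, and the privacy parameters must pay for all of them.

Miranda-Pascual, Parra-Arnau, and Strufe [14] study this effect under the name of *suppression*. They show that the privacy cost of a deterministic suppression algorithm is governed by its *sensitivity*, the number of output records that one input record can change. They score each record by its average distance to the database, and prove that both deleting the records above a threshold and deleting the top $P\%$ have infinite sensitivity. Their subsequent treatment of outliers is therefore probabilistic.

Their counterexamples concern two particular algorithms, and both exploit ties at the cutoff. A data curator rarely cares about borderline records, and an algorithm could use this freedom in complicated ways. This raises our question: *How far apart must inliers and outliers be before a deterministic algorithm can separate them with finite sensitivity?*

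Adding a record to a database of size $n$ moves each score by less than $1/n$, so one might expect any fixed margin to be enough. This expectation is false. Our contributions are as follows:

- We give a deterministic algorithm for any two thresholds whose ratio exceeds $3$. Its sensitivity is independent of the database size and of the metric space. The same construction yields a finite-sensitivity version of top-$P\%$ deletion.
- We prove that the ratio $3$ cannot be lowered. This bound covers all deterministic algorithms, with no assumption of efficiency, symmetry, or monotonicity.
- We deduce that, below this ratio, randomness is necessary for suppression to preserve DP. Without the triangle inequality, it is necessary for every pair of thresholds $0<a<b<1$.

## 2 Preliminaries and Background

### 2.1 Differential Privacy and Suppression

A *universe* is a metric space $(\mathcal X,d)$ with $d\le1$, and a *database* is a finite multiset of its points. Two databases are *neighboring* if their symmetric difference $D\triangle D'$ has size $1$. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if
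$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighboring $D,D'$ and all events $E$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

A *suppression algorithm* $\mathcal S$ outputs a subdatabase of its input. For deterministic $\mathcal S$, let $\Delta_n\mathcal S$ be the maximum of $|\mathcal S(D)\triangle\mathcal S(D')|$ over neighboring databases of size at most $n$. Its *sensitivity* is $\Delta\mathcal S=\sup_n\Delta_n\mathcal S$.

Suppose that $\Delta=\Delta\mathcal S$ is finite, and that $\mathcal M$ is $(\varepsilon,\delta)$-DP on a class that is closed under deletion and contains the outputs of $\mathcal S$. Then $\mathcal M\circ\mathcal S$ is $(\Delta\varepsilon,\ \delta\sum_{i=0}^{\Delta-1}e^{i\varepsilon})$-DP on all databases [14]. This extends McSherry's result on stable transformations [13].

For nonempty $D$, the *score* of a point $x$ is
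$$s_D(x)=\frac1{|D|}\sum_{y\in D}d(x,y).$$
Averaging the triangle inequality gives
$$d(x,y)\le s_D(x)+s_D(y).\tag{1}$$

### 2.2 Stable Outlier Filtering

Besides [14], the closest work is FriendlyCore, by Tsfadia et al. [18]. Its basic filter keeps the records that are "friends" with at least a $1-\alpha$ fraction of the database, deletes those that are friends with at most half, and decides the others by independent coin flips. Ashtiani and Liaw [3] and Brown et al. [7] obtain stability through fractional weights, which the subsequent mechanism must be designed to accept. We require an actual subdatabase, chosen without coins.

Sensitivity has also been studied for combinatorial algorithms. Yoshida and Zhou [19] prove an $\Omega(\log^*n)$ bound for deterministic approximate matching. Berger et al. [4] bound the switching cost of memoryless task assignment by applying Ramsey's theorem and then shifting the input by one position. We borrow this idea. In our problem, the shift gives no contradiction by itself, and we combine it with a fixed-point argument and the hypercontractive method of Kahn, Kalai, and Linial [10].

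Finally, $3$ is also the optimal distortion of deterministic metric voting [2, 9], and Sakaue et al. [17] study sensitivity and privacy in that setting. There, one winner is chosen from rankings alone. Here, all distances are known, and stability is the only constraint. Our algorithm shares with Plurality Veto [11] the idea of voting against distant candidates. To the best of our knowledge, neither of our two main bounds was known.

## 3 Introducing a Margin to Suppression

**Definition 1 (Separator).** Let $0<a<b<1$. A suppression algorithm is an *$(a,b)$-separator* if, on every database $D$, it keeps all records $x$ with $s_D(x)\le a$ and deletes all records with $s_D(x)\ge b$.

By (1), the output of a separator has diameter less than $2b$. A mechanism that follows a separator of finite sensitivity thus only needs to be DP on databases of that diameter.

There are two situations in which every margin works. The first is probabilistic suppression, where the construction of FriendlyCore [18] applies directly.

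**Proposition 2 (Probabilistic separator).** *Let $\mathcal S$ delete each $x\in D$ independently with probability $(s_D(x)-a)/(b-a)$, clipped to $[0,1]$. If $\mathcal M$ is $\varepsilon$-DP, then $\mathcal M\circ\mathcal S$ is $\big(\varepsilon+\frac{e^\varepsilon-1}{b-a}\big)$-DP.*

The second is a universe that can be covered by finitely many small sets.

**Proposition 3 (Small universes).** *If $\mathcal X$ can be partitioned into $N$ parts of diameter at most $(b-a)/3$, then it has a deterministic $(a,b)$-separator with sensitivity at most $N+2+3/(b-a)$.*

For vector data, $N$ is exponential in the dimension. The *margin problem* asks for which $a$ and $b$ a deterministic separator can avoid all dependence on the universe, as the probabilistic one does.

**Complete proofs are given in Appendix A.**

## 4 Deterministic Suppression above Ratio Three

The difficulty with scores is that a new record changes all of them slightly. We replace them with *prices*, of which a new record changes only a bounded number.

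### 4.1 The Price of a Record

Fix a total order on records, a step $\eta>0$, and an integer $L\ge1$. Each record casts $L$ votes against records of the database. It prefers distant targets, but a target becomes more expensive with each vote it receives.

Formally, an *allocation* for $D$ is a map $f\colon D\times D\to\mathbb Z_{\ge0}$ with $\sum_xf(y,x)=L$ for all $y$. Its *load* at $x$ is $\ell(x)=\sum_yf(y,x)$, and its *value* is
$$\Phi_D(f)=\sum_{y,x\in D}f(y,x)\,d(y,x)-\frac\eta2\sum_{x\in D}\ell(x)^2 .$$
Let $\ell_D$ be the lexicographically smallest load vector among the allocations of maximum value. The *price* of $x$ is
$$p_D(x)=\eta\,(\ell_D(x)-L).$$

We measure the spread of the database by
$$\rho(D)=\min\Big\{\sum_{x\in D}r(x)\ :\ r\in[0,1]^D,\ \ d(x,y)\le r(x)+r(y)\text{ for all }x,y\in D\Big\}.$$
The choice $r=d(x,\cdot)$ is feasible, so
$$\rho(D)\le|D|\,s_D(x)\qquad\text{for all }x\in D.\tag{2}$$

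**Theorem 4 (Prices are accurate and stable).** *Let $D$ have $n\ge1$ records.*

1. *For every $x\in D$,*
$$p_D(x)-\eta\ \le\ s_D(x)\ \le\ p_D(x)+\eta+\Big(2+\frac1{4\eta L}\Big)\frac{\rho(D)}n .$$
2. *Adding a record changes the prices of at most $2L+1+1/\eta$ records of $D$.*

Up to the small error terms, a price never exceeds the score, and by (2) it falls short by at most twice the smallest score in the database. This is the origin of the factor $3$. Note that a new record may reroute many votes. Only the totals received are stable.

### 4.2 Price-Based Suppression

Thresholding the prices works when $\rho(D)/n$ is not much larger than $a$. When it exceeds $a$, no record has to be kept, so we can gradually delete the whole database. For $b>3a$, set
$$\eta=\frac{b-3a}5,\qquad L=\Big\lceil\frac{a+\eta}{4\eta^2}\Big\rceil .$$
On a database $D$ of size $n$, *price suppression* proceeds as follows:

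1. Compute $K(D)=\{x\in D:p_D(x)\le a+\eta\}$.
2. Compute $q(D)=\lceil\max\{0,\rho(D)-an\}/\eta\rceil$.
3. Output $K(D)$ without its first $q(D)$ records in the fixed order, or $\varnothing$ if it has fewer.

**Theorem 5 (Price suppression).** *Let $0<3a<b<1$. In every universe, price suppression is a deterministic $(a,b)$-separator with*
$$\Delta\mathcal S\le\frac{18\,b}{(b-3a)^2}.$$
*If the universe has two points at distance $1$, every deterministic $(a,b)$-separator has sensitivity at least $(1-a)(1-b)/(b-a)$.*

In particular, for $4a\le b\le1/2$, the optimal worst-case sensitivity is $\Theta(1/b)$. The algorithm solves one assignment problem and one linear program (Remark 10).

Prices also handle the second strategy considered in [14].

**Corollary 6 (Deleting a fixed fraction).** *For all $P,\gamma\in(0,1)$, every universe has a deterministic suppression algorithm of sensitivity at most $23/\gamma^2$ that deletes exactly $\lfloor P|D|\rfloor$ records and satisfies*
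$$s_D(x)\le3s_D(x')+\gamma$$
*for every kept record $x$ and every deleted record $x'$.*

## 5 Deterministic Suppression below Ratio Three

### 5.1 The Impossibility Theorem

Let $\mathcal X_\infty$ be the set of sequences in $[0,1]$ with finitely many nonzero entries, with the distance $d(x,y)=\max_i|x_i-y_i|$.

**Theorem 7 (Impossibility below three).** *Let $0<a<b<\min\{1,3a\}$. There is a constant $c=c(a,b)>0$ such that every deterministic $(a,b)$-separator on $\mathcal X_\infty$ satisfies*
$$\Delta_n\mathcal S\ge c\sqrt{\ln n}\qquad\text{for all }n\ge1.$$
*In particular, $\Delta\mathcal S=\infty$.*

The proof encodes a binary matrix as a database, with one record for each row and each column. The distance from a row to a column is $d_0<a$ or $d_1>b$, according to their entry. These distances extend to a metric for every matrix when $d_1\le3d_0$. A separator must then keep the rows that are nearly all zeros and delete those that are nearly all ones.

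A Ramsey argument lets us assume that the decisions depend only on the ordered matrix. We next tune the biases of a random matrix so that every row is deleted with probability exactly $1/2$. If the sensitivity is small, hypercontractivity forces a typical decision to depend noticeably on one particular column. However, deleting one record and adding another shifts all columns by one position. This changes few decisions, so no position can be special.

### 5.2 The Impact on Privacy

Infinite sensitivity leads to a complete loss of the guarantee, in contrast to Proposition 2.

**Corollary 8 (Randomness is necessary).** *In the setting of Theorem 7, let $\mathcal S$ be a deterministic $(a,b)$-separator and let $\varepsilon>0$. There is an $\varepsilon$-DP mechanism $\mathcal M$ such that $\mathcal M\circ\mathcal S$ is not $(\varepsilon',\delta')$-DP for any $\varepsilon'<\infty$ and $\delta'<1$.*

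The same proof shows that Theorem 5 depends on the triangle inequality.

**Corollary 9 (General predicates).** *Let records be the vertices of a graph that contains every finite graph as an induced subgraph, and let $0<a<b<1$. Suppose that a deterministic $\mathcal S$ keeps all records adjacent to at most $a|D|$ records of $D$ and deletes all records adjacent to at least $b|D|$. Then $\Delta_n\mathcal S=\Omega(\sqrt{\log n})$, and the conclusion of Corollary 8 holds.*

Reading adjacency as "not friends" and taking $(a,b)=(\alpha,1/2)$ gives the two thresholds of FriendlyCore's basic filter. For $0<\alpha<1/2$ and general predicates, no deterministic algorithm of finite sensitivity respects both.

## 6 Conclusion

The infinite sensitivity found in [14] survives every margin of ratio less than $3$, however the borderline records are treated. It disappears at every ratio greater than $3$, in all universes at once.

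Our results concern worst-case sensitivity, and we make no claim that price suppression improves utility in practice. The lower bound also uses extremely high dimension, and Proposition 3 shows that unbounded dimension is needed. We leave open the boundary case $b=3a$, the true growth of $\Delta_n\mathcal S$ for $b<3a$, and the critical ratio for Euclidean distances in unbounded dimension.

## A Proofs, Additional Results, and Remarks

In our constructions, we label the copies of a point $x$ as $(x,1),(x,2),\dots$, at distance $0$ from each other, and fix a total order on all labeled records. Databases then become sets, neighbors remain neighbors, and forgetting the labels does not increase symmetric differences.

For a finite ordered set $K$, let $K^{-q}$ be $K$ without its first $q$ elements, or $\varnothing$ if $|K|<q$. Adding one element to $K$, or increasing $q$ by one, changes $K^{-q}$ by at most one element. Hence
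$$|K_1^{-q_1}\triangle K_2^{-q_2}|\le|K_1\triangle K_2|+|q_1-q_2|.\tag{3}$$

### A.1 Proofs of Section 3

Let $|D|=n\ge1$ and $D'=D\cup\{z\}$. For every point $x$, we have $|s_{D'}(x)-s_D(x)|\le1/(n+1)$. The case $D=\varnothing$ is immediate in all our upper bounds.

**Proof of Proposition 2.** Fix an output event, and view its probability as a function of the deletion probabilities. It is affine in each of them, and its values at $0$ and $1$ are within a factor $e^\varepsilon$ of each other. Changing one deletion probability by $t$ therefore changes it by a factor of at most $1+|t|(e^\varepsilon-1)$.

From $D$ to $D'$, the deletion probabilities of the records of $D$ change by at most $1/(b-a)$ in total. They contribute a factor of at most $\exp\big(\frac{e^\varepsilon-1}{b-a}\big)$, and $z$ contributes at most $e^\varepsilon$. ∎

**Proof of Proposition 3.** Choose a point $x_i$ in part $i$, and let $n_i$ be the number of records of $D$ in that part. Let $\phi_i$ be $3(s_D(x_i)-a)/(b-a)-1$, clipped to $[0,1]$. Delete the first $\lceil n_i\phi_i\rceil$ records of part $i$.

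Scores within a part differ by at most $(b-a)/3$. Thus $\phi_i=0$ if the part contains a record of score at most $a$, and $\phi_i=1$ if it contains one of score at least $b$.

Adding $z$ changes the numbers $n_i\phi_i$ by at most $1+3/(b-a)$ in total, and rounding adds at most $N$. Applying (3) to each part gives the bound. ∎

### A.2 Proofs of Section 4

We use two standard tools from network flows: approximate complementary slackness [5] and the decomposition of a flow into paths and cycles [6].

**Proof of Theorem 4, part 1.** We omit the subscript $D$. Let $f$ be an optimal allocation with load $\ell$, and define
$$t(y)=\max_{x\in D}\big(d(y,x)-p(x)\big).$$
Since $\sum_x\ell(x)=nL$, we have $\sum_xp(x)=0$. Averaging $d(y,x)\le p(x)+t(y)$ over $x$, and separately over $y$, gives
$$s(y)\le t(y),\qquad s(x)\le p(x)+\frac1n\sum_yt(y).\tag{4}$$

Suppose that $f(y,x)>0$. Moving one vote of $y$ from $x$ to $x'\ne x$ changes the value by
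$$d(y,x')-d(y,x)-\eta\big(\ell(x')-\ell(x)+1\big),$$
which cannot be positive. Therefore,
$$f(y,x)>0\ \Longrightarrow\ t(y)\le d(y,x)-p(x)+\eta.\tag{5}$$

We first prove the left inequality. If $\ell(x)=0$, then $p(x)<0$ and it holds. Otherwise, choose $y$ with $f(y,x)>0$. By (5), (1), and (4),
$$p(x)-\eta\le d(y,x)-t(y)\le s(x)+s(y)-t(y)\le s(x).$$

For the right inequality, let $r$ attain $\rho=\rho(D)$. Sum (5) over all votes, and use $d(y,x)\le r(y)+r(x)$ and $\ell=L+p/\eta$:
$$\begin{aligned}
L\sum_yt(y)&\le L\rho+\sum_x\ell(x)\big(r(x)-p(x)\big)+nL\eta\\
&=2L\rho+\frac1\eta\sum_xp(x)\big(r(x)-p(x)\big)+nL\eta\\
&\le2L\rho+\frac{\rho}{4\eta}+nL\eta .
\end{aligned}$$
The last step uses $p(r-p)\le r^2/4\le r/4$. Dividing by $nL$ and substituting into (4) completes the proof. ∎

**Proof of Theorem 4, part 2.** Let $f$ and $f'$ be optimal allocations for $D$ and $D'=D\cup\{z\}$, with loads $\ell=\ell_D$ and $\ell'=\ell_{D'}$. Extend $f$ and $\ell$ by zero to $D'$.

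Build a directed multigraph with a *voter* node and a *target* node for each record of $D'$. For each pair $(y,x)$, draw $|f'(y,x)-f(y,x)|$ arcs. They point from voter $y$ to target $x$ if the difference is positive, and in the opposite direction if it is negative.

The *excess* of a node is its outdegree minus its indegree. It equals $L$ at voter $z$, zero at every other voter, and $\ell(x)-\ell'(x)$ at target $x$. Decompose the arcs into cycles and simple paths, each path leading from a node of positive excess to one of negative excess. The number of path endpoints at a node is the absolute value of its excess.

We claim that no path leads from a target $x\in D$ to a target $x'\in D$. Such a path would have
$$\ell(x)\ge\ell'(x)+1,\qquad\ell'(x')\ge\ell(x')+1.$$
It would avoid voter $z$, which has no incoming arcs, and target $z$, which has no outgoing arcs.

Let $\pi(y,x'')$ be $+1$ if the path uses an arc from voter $y$ to target $x''$, $-1$ if it uses the reverse arc, and $0$ otherwise. Then $f+\pi$ and $f'-\pi$ are nonnegative, and each voter's total is unchanged. They are thus allocations for $D$ and $D'$, with loads $\ell-e_x+e_{x'}$ and $\ell'+e_x-e_{x'}$, where $e_x$ denotes a unit vector. The distance terms cancel in
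$$\begin{aligned}
&\Phi_D(f+\pi)-\Phi_D(f)+\Phi_{D'}(f'-\pi)-\Phi_{D'}(f')\\
&\qquad=\eta\big(\ell(x)-\ell'(x)-1\big)+\eta\big(\ell'(x')-\ell(x')-1\big)\ \ge\ 0 .
\end{aligned}$$
Both new allocations are therefore optimal. If $x$ precedes $x'$, the first has a lexicographically smaller load than $\ell$. Otherwise, the second has a lexicographically smaller load than $\ell'$. This contradiction proves the claim.

Hence, every path with an endpoint among the targets of $D$ has its other endpoint at voter $z$ or target $z$. It follows that
$$\sum_{x\in D}|\ell'(x)-\ell(x)|\le L+\ell'(z).$$
Part 1 gives $p_{D'}(z)\le1+\eta$, that is, $\ell'(z)\le L+1+1/\eta$. Since loads are integers, at most $2L+1+1/\eta$ of them change. ∎

**Proof of Theorem 5.** If $s_D(x)\le a$, then $x\in K(D)$ by Theorem 4, and $q(D)=0$ by (2). So $x$ is kept.

Conversely, suppose that $x$ is kept. Then $q(D)<n$, and thus $\rho(D)/n<a+\eta$. Theorem 4 gives
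$$s_D(x)<(a+\eta)+\eta+2(a+\eta)+\frac{a+\eta}{4\eta L}\le3a+5\eta=b .$$
The algorithm is therefore a separator.

Now let $D'=D\cup\{z\}$. Counting $z$ itself, Theorem 4 gives $|K(D)\triangle K(D')|\le2L+2+1/\eta$. Restricting a feasible $r$, or extending one by $r(z)=1$, shows that $\rho(D)\le\rho(D')\le\rho(D)+1$. Hence $\rho(D)-a|D|$ changes by at most $1$, and $|q(D)-q(D')|\le1+1/\eta$. By (3),
$$\Delta\mathcal S\le2L+3+\frac2\eta\le\frac{a+5\eta}{2\eta^2}+5=\frac{25(b-2a)}{2(b-3a)^2}+5\le\frac{18b}{(b-3a)^2},$$
where the last step uses $b/(b-3a)^2\ge1$.

For the lower bound, let $d(x,y)=1$, and take $N$ copies of $x$ and $j$ copies of $y$. The score of $x$ is $j/(N+j)$. All copies of $x$ must be kept at $j=\lfloor aN/(1-a)\rfloor$ and deleted at $j=\lceil bN/(1-b)\rceil$. Thus
$$N\le\Delta\mathcal S\cdot\Big(\frac{(b-a)N}{(1-a)(1-b)}+2\Big),$$
and we let $N\to\infty$. ∎

**Proof of Corollary 6.** Take $\eta=\gamma/3$ and $L=\lceil1/(4\eta^2)\rceil$. Sort the pairs $(-p_D(x),x)$ lexicographically, and delete the first $\lfloor Pn\rfloor$ records.

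If $x$ is kept and $x'$ is deleted, then $p_D(x)\le p_D(x')\le s_D(x')+\eta$. Also, $\rho(D)/n\le s_D(x')\le1$ and $1/(4\eta L)\le\eta$. Theorem 4 now yields $s_D(x)\le3s_D(x')+3\eta$.

A new record changes the set of pairs in at most $1+2(2L+1+1/\eta)$ elements, and changes $\lfloor Pn\rfloor$ by at most $1$. By (3), the sensitivity is at most
$$4L+4+2/\eta\le9/\gamma^2+6/\gamma+8\le23/\gamma^2.\qquad∎$$

**Remark 10 (Computation).** Give each target $nL$ slots, the $j$th of which costs $\eta(j-\frac12)$. Maximizing $\Phi_D$ is then the problem of assigning $nL$ votes to slots. The tie-breaking corresponds to a secondary cost of $(nL+1)^{n-i}$ per vote at the $i$th target. For rational inputs and an efficiently computable order, price suppression thus runs in time polynomial in the input length and $L$.

### A.3 Proofs of Section 5

We rely on three published results. An *ordered structure* below is a finite linearly ordered set with one unary relation and one binary relation $E$. A *copy* is an isomorphic induced substructure.

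- **Structural Ramsey theorem [1, 15].** For all ordered structures $A,B$ and every number of colors, there is an ordered structure $H$ with the following property. Every coloring of the copies of $A$ in $H$ is constant on the copies of $A$ inside some copy of $B$.
- **Poincaré–Miranda theorem [12].** Let $h\colon[u,v]^k\to\mathbb R^k$ be continuous. Suppose that, for every $i$, $h_i(\beta)\le0$ whenever $\beta_i=u$ and $h_i(\beta)\ge0$ whenever $\beta_i=v$. Then $h$ has a zero.
- **Hypercontractivity [16, Theorem 10.21].** Let $h$ be a polynomial of degree at most $N$ in independent bits, each of which takes both values with probability at least $\theta$. Then $\|h\|_4^2\le(3/\sqrt\theta)^N\|h\|_2^2$.

Since $b<\min\{1,3a\}$, we can fix $d_0,d_1$ with
$$b/3<d_0<a,\qquad b<d_1\le\min\{1,3d_0\}.$$
Set $\theta=\frac13\min\{a-d_0,\ d_1-b\}$ and $\kappa=\lceil1/\theta\rceil$. Note that $0<\theta<1/4$.

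**Lemma 11 (From separators to matrices).** *Let $\mathcal S$ be a deterministic $(a,b)$-separator on $\mathcal X_\infty$. Let $k\ge1$, $m=\kappa k$, and $\Delta=\Delta_{k+m}\mathcal S$. There is a map $g\colon\{0,1\}^{k\times m}\to\{0,1\}^k$ such that:*

1. *$g_i(W)=0$ if row $i$ has at most $2\theta m$ ones, and $g_i(W)=1$ if it has at most $2\theta m$ zeros.*
2. *If $W$ and $W'$ differ in one row, then $g(W)$ and $g(W')$ differ in at most $2\Delta+1$ coordinates.*
3. *If $W$ and $W'$ are each obtained by deleting one column from the same $k\times(m+1)$ matrix, then $g(W)$ and $g(W')$ differ in at most $2\Delta$ coordinates.*

**Proof.** In an ordered structure, call the points in the unary relation *row points* and the others *column points*. Place distinct points of the same kind at distance $d_*=(d_0+d_1)/2$. Place a row point $x$ and a column point $y$ at distance $d_1$ if $E(x,y)$ holds, and at distance $d_0$ otherwise.

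Every triangle has a side of length $d_*$, and its other sides lie in $[d_0,d_1]$. The triangle inequality therefore follows from $d_*\le2d_0$ and $d_1\le d_0+d_*$, both of which are equivalent to $d_1\le3d_0$. The resulting metric space embeds isometrically into $\mathcal X_\infty$ through $x\mapsto(d(x,y))_y$.

For a binary matrix $W$, let $A_W$ consist of row points $x_1<x_2<\cdots$ followed by column points $y_1<y_2<\cdots$, with $E=\{(x_i,y_j):W_{ij}=1\}$. Let $B$ be a disjoint union of the structures $A_V$ over all $(k+1)\times(m+1)$ matrices $V$, ordered one after another.

List the $k\times m$ matrices as $W_1,\dots,W_J$, and set $H_0=B$. For $j=1,\dots,J$, obtain $H_j$ by applying the Ramsey theorem to $A_{W_j}$ and $H_{j-1}$ with $2^k$ colors. Embed $H_J$ into $\mathcal X_\infty$.

Every copy of $A_W$ in $H_J$ is now a database of size $k+m$. Color it by the vector in $\{0,1\}^k$ that indicates which of its row points $\mathcal S$ deletes. Passing successively to copies of $H_{J-1},\dots,H_0$, we reach a copy of $B$ in which this color depends only on $W$. Call it $g(W)$.

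For property 1, suppose that row $i$ has at most $2\theta m$ ones. Then $x_i$ is at distance $d_0$ from all but at most $2\theta m+k\le3\theta m$ records, so its score is at most $d_0+3\theta\le a$. Likewise, a row with at most $2\theta m$ zeros has score at least $d_1-3\theta\ge b$.

For property 2, form a $(k+1)\times m$ matrix by placing the two versions of the row next to each other. Its structure occurs in our copy of $B$. This gives copies of $A_W$ and $A_{W'}$ that share all points but one. Both are neighbors of their intersection, so their outputs differ in at most $2\Delta$ records. The $k-1$ shared row points occupy the same positions, and the remaining position adds at most $1$.

For property 3, argue in the same way with the given $k\times(m+1)$ matrix. This time, all row points are shared. ∎

**Lemma 12 (No stable map exists).** *Suppose that $m=\kappa k$ and that $g$ has the three properties of Lemma 11 for an integer $\Delta\ge1$. Then $\ln k\le C_\theta\Delta^2$, where $C_\theta$ depends only on $\theta$.*

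**Proof.** *Step 1: Balancing all decisions.* For $\beta\in[\theta,1-\theta]^k$, let $W$ have independent entries with $\Pr[W_{ij}=1]=\beta_i$. By property 1 and Markov's inequality, $\Pr[g_i(W)=1]$ is at most $1/2$ when $\beta_i=\theta$ and at least $1/2$ when $\beta_i=1-\theta$. These probabilities are polynomials in $\beta$. By the Poincaré–Miranda theorem, we can fix $\beta$ such that all of them equal $1/2$. The columns of $W$ are independent and identically distributed.

*Step 2: Choosing a typical row.* Let $W^{[h]}$ and $W^{(j)}$ denote $W$ with row $h$ and column $j$, respectively, resampled independently. Let $TW$ be $W$ with its first column moved to the end. Define
$$R_i=\sum_{h=1}^k\Pr[g_i(W)\ne g_i(W^{[h]})],\qquad C_i=\sum_{j=1}^m\Pr[g_i(W)\ne g_i(W^{(j)})],$$
$$\sigma_i=\Pr[g_i(W)\ne g_i(TW)].$$
Property 3 applies to $W$ and $W^{(j)}$, by placing the two versions of the column side by side. It also applies to $W$ and $TW$, by appending a copy of the first column to $W$. Together with property 2, this gives
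$$\sum_iR_i\le3\Delta k,\qquad\sum_iC_i\le2\kappa\Delta k,\qquad\sum_i\sigma_i\le2\Delta .$$
The average over $i$ of $\frac{R_i}{3\Delta}+\frac{C_i}{2\kappa\Delta}+\frac{k\sigma_i}{2\Delta}$ is thus at most $3$. Fix an index $i$ where this sum is at most $3$, and drop it from the notation. Then
$$R\le9\Delta,\qquad C\le6\kappa\Delta,\qquad\sigma\le6\Delta/k.\tag{6}$$
Let $F=2g_i-1$, which takes values $\pm1$ and has mean zero. Write $c_j=\Pr[F(W)\ne F(W^{(j)})]$, so that $C=\sum_jc_j$.

*Step 3: No column is influential.* Take column indices modulo $m$. The pair $(TW,\,T(W^{(j+1)}))$ has the same law as $(W,W^{(j)})$. Applying $T$ changes each of $F(W)$ and $F(W^{(j+1)})$ with probability $\sigma$. Hence $|c_j-c_{j+1}|\le2\sigma$.

Sum over $\tau=\lceil\sqrt k\rceil\le m$ consecutive columns, starting from one with the largest $c_j$. This gives $C\ge\tau\max_jc_j-\sigma\tau(\tau-1)$. By (6),
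$$\max_jc_j\le\frac C{\sqrt k}+\sigma\sqrt k\le\frac{12\kappa\Delta}{\sqrt k}.\tag{7}$$

*Step 4: Half of the Fourier weight has low degree.* Expand $F=\sum_Q\hat F(Q)\chi_Q$ over sets $Q$ of matrix positions, in the orthonormal basis
$$\chi_Q=\prod_{(h,j)\in Q}\frac{W_{hj}-\beta_h}{\sqrt{\beta_h(1-\beta_h)}}.$$
The weights $\hat F(Q)^2$ sum to $1$, and $\hat F(\varnothing)=0$. If $W'$ is obtained by resampling a set $U$ of positions, then
$$\sum_{Q:\,Q\cap U\ne\varnothing}\hat F(Q)^2=\tfrac12\,\mathbb E\big(F(W)-F(W')\big)^2=2\Pr[F(W)\ne F(W')].\tag{8}$$
Under these weights, a set $Q$ therefore meets $2R\le18\Delta$ rows and $2C\le12\kappa\Delta$ columns on average. By Markov's inequality, at least half of the weight lies on sets that meet at most $72\Delta$ rows and at most $48\kappa\Delta$ columns. These sets have size at most $N=3456\kappa\Delta^2$. Thus
$$\sum_{1\le|Q|\le N}\hat F(Q)^2\ge\frac12.\tag{9}$$

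*Step 5: Hypercontractivity.* Let $G_j=F(W)-\mathbb E[F(W^{(j)})\mid W]$. Its expansion consists of the terms of $F$ whose sets meet column $j$. We have $\|G_j\|_2^2=2c_j$ by (8), and $\|G_j\|_1\le2c_j$ by Jensen's inequality. Hölder's inequality gives
$$\mathbb E|G_j|^{4/3}\le(\mathbb E|G_j|)^{2/3}(\mathbb EG_j^2)^{1/3}\le2c_j .$$

Let $P_j$ be the part of $G_j$ of degree at most $N$. Then
$$\|P_j\|_2^2=\mathbb E[P_jG_j]\le\|P_j\|_4\|G_j\|_{4/3}\le(3/\sqrt\theta)^{N/2}\,\|P_j\|_2\,(2c_j)^{3/4},$$
so $\|P_j\|_2^2\le(3/\sqrt\theta)^N(2c_j)^{3/2}$.

Every nonempty $Q$ meets some column. Combining (9), (6), and (7),
$$\frac12\le\sum_j\|P_j\|_2^2\le\Big(\frac3{\sqrt\theta}\Big)^N\cdot12\kappa\Delta\cdot\Big(\frac{24\kappa\Delta}{\sqrt k}\Big)^{1/2}.$$
That is,
$$k^{1/4}\le(3/\sqrt\theta)^{3456\kappa\Delta^2}\,(24\kappa\Delta)^{3/2}.$$
Taking logarithms proves the lemma. ∎

**Proof of Theorem 7.** A separator keeps a database that consists of one record, so $\Delta_n\mathcal S\ge1$ for all $n\ge1$. For $n\ge\kappa+1$, apply Lemmas 11 and 12 with $k=\lfloor n/(\kappa+1)\rfloor$. They give $(\Delta_n\mathcal S)^2\ge(\ln k)/C_\theta$. These two bounds imply the theorem for a sufficiently small $c(a,b)>0$. ∎

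**Proof of Corollary 8.** Since $\Delta\mathcal S=\infty$, there are pairs of neighboring databases with outputs $Y_i,Y_i'$ such that $r_i=|Y_i\triangle Y_i'|\to\infty$. Name the outputs so that $|Y_i|\ge|Y_i'|$, which implies $|Y_i|\ge r_i/2$. Passing to a subsequence, assume that $r_{i+1}\ge2r_i$ and $|Y_{i+1}|\ge2|Y_i|$. Define
$$h(Y)=\sup_i\ \max\{0,\ r_i/4-|Y\triangle Y_i|\}.$$
The $i$th term vanishes when $|Y|\le|Y_i|/2$. Hence $h$ is finite, and it changes by at most $1$ between neighbors. The Laplace mechanism $\mathcal M=h+\operatorname{Lap}(1/\varepsilon)$ is therefore $\varepsilon$-DP.

We have $h(Y_i)\ge r_i/4$. At $Y_i'$, all terms of index at least $i$ vanish, so $h(Y_i')\le r_i/8$. The probability of an output above $3r_i/16$ thus tends to $1$ on $Y_i$ and to $0$ on $Y_i'$. This excludes every $\varepsilon'<\infty$ and $\delta'<1$. ∎

**Proof of Corollary 9.** Take $\theta=\frac13\min\{a,1-b\}$ and $\kappa=\lceil1/\theta\rceil$. In the proof of Lemma 11, realize $H_J$ as an induced subgraph whose edges are the pairs of a row point $x$ and a column point $y$ with $E(x,y)$.

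A row with at most $2\theta m$ ones is then adjacent to at most $a|D|$ records. A row with at most $2\theta m$ zeros is adjacent to at least $(1-3\theta)|D|\ge b|D|$ records. This is property 1. The rest of the proofs of Theorem 7 and Corollary 8 does not use the metric and applies unchanged. ∎
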